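# More Adoption, More Herding: Comparing Social Networks with the Same Choice Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the choice model of Chen (2014), each agent of a finite network either selects an alternative or adopts another agent's choice. Many networks generate the same choice probabilities, and this work asks how their joint outcomes compare. Outcomes are generated by Chen's cascade, in which actions are sampled independently and circular adoption is rejected. It is shown that, with choice probabilities held fixed, raising any adoption probabilities makes the vector of realized choice shares larger in the convex order. The network may be directed and contain cycles, and the statistics for which the comparison always holds are characterized. As a consequence, making agents more decisive never increases the expected size of the largest herd, or the probability that two given agents share a herd. The latter answers a question of Avena, Driessen and Koperberg on spanning forests of directed graphs. Finally, the cascade is shown to bound the long-run risk when agents keep revising their choices on any fixed schedule that eventually discards old information.

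## 1. Introduction

Firms care about more than their average sales. A market share of one half may mean that half of a community buys the product, or that the whole community buys it half of the time.

In the model of Chen (2014), agent $i$ adopts the choice of agent $k$ with probability $p_{ik}$ and otherwise decides alone. The resulting choice probabilities have a closed form, but they do not reveal how much adoption takes place. Any of them can be reproduced by a community in which nobody adopts at all. The difference lies in the joint outcome. Chen sketches a "cascade" that generates joint outcomes, suggests that indecisive agents will form herds, and examines this on the fully connected network.

This work asks the following question. *If two networks give every agent the same choice probabilities, and one has more adoption on every link, must its outcome be riskier?*

Cycles make the answer unclear. The cascade discards samples in which agents adopt one another's choices in a circle. When one agent adopts more, different samples are discarded, and other agents can become more likely to decide alone. More adoption can therefore break herds up. It can even lower the probability that some herd holds a majority (Example 4). Nevertheless, the answer is yes.

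Four results are obtained, all for finite networks in which every agent has a route to some alternative:

(i) The expectation of any statistic of the cascade is decomposed exactly into "brand ambassador" terms and "centrality" terms (Theorem 1).

(ii) At fixed choice probabilities, more adoption weakly raises the expectation of every convex function of the realized choice shares. The full class of statistics with this property is identified (Theorem 2).

(iii) Whatever the choice probabilities, less adoption gives stochastically more herds in every group of agents, and a weakly smaller expected largest herd (Theorem 3).

(iv) When agents keep revising on a fixed schedule that eventually discards old information, long-run risk lies between that of independent choice and that of the cascade (Theorem 4).

### 1.1. Relationship With Existing Work

The cascade is a weighted random spanning forest, and its herds are the trees. Such forests are sampled by the algorithm of Wilson (1996), and their dependence on a rooting intensity was studied by Avena and Gaudillière (2013). On undirected graphs, the negative association theorem of Feder and Mihail (1992) allows forests to be coupled so that trees only split as the intensity rises. Le Jan (2025) gives an explicit coupling on the complete graph.

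Closest to this work is that of Avena, Driessen and Koperberg (2021). They prove that the probability of two vertices lying in different trees increases with the intensity on undirected graphs and on directed trees (their Theorems 2 and 3). They pose general directed graphs as their main open problem (their Remark 1). Corollary 2 settles that problem. The comparison behind it also covers statistics of arbitrarily many agents, changes to single links, and agents with different preferences.

The order used here is a variant, for unordered alternatives, of the supermodular order (see Müller and Stoyan 2002). Its defining inequality resembles the condition for swap moves in Boykov, Veksler and Zabih (2001). The main proof symmetrizes over an exchangeable pair, a device due to Stein (1986). Its cancellation is akin to the exchange of tails of walks in Fomin (2001).

The revision processes of §4.2 include the noisy voter model (Granovsky and Madras 1995) and the voter model with stubborn agents (Yildiz et al. 2013). For those models with two alternatives, the lower bound in (iv) is a familiar consequence of positive association (Harris 1977, Christofides and Vaggelatou 2004). The contribution is the upper bound.

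## 2. Networks and Joint Outcomes: Fundamentals

The notation follows Chen (2014):

- $A$, $C$: disjoint finite sets of agents and choices.
- $p_{ik}$: the probability that agent $i$ adopts the choice of agent $k$. These form the matrix $P$.
- $q_{ij}$: the probability that agent $i$ selects $j\in C$ directly. These form the vectors $q^{(j)}$.
- $\bar q_i=\sum_j q_{ij}=1-\sum_{k\in A}p_{ik}$: the decisiveness of agent $i$.

An *action* is an element of $A\cup C$. Writing $p_{ij}:=q_{ij}$ for $j\in C$ makes $p_{i\cdot}$ a distribution over actions. It is not required that $p_{ii}=0$. The $i$-th unit vector is $e_i$, and $e$ is the vector of ones. Every network is assumed to satisfy Chen's regularity condition.

**Assumption 1 (Collective Decisiveness).** From every agent, some sequence of actions of positive probability leads to a choice.

This holds if and only if $I-P$ is invertible, and if and only if $P^m\to0$ (Chen 2014, Lemma 1). The *choice probabilities* are the unique solution of

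$$\pi_{ij}=q_{ij}+\sum_{k\in A}p_{ik}\pi_{kj}.\tag{1}$$

Let $\theta_{ai}$ be the $(a,i)$ entry of $(I-P)^{-1}=\sum_{m\ge0}P^m$. It is Chen's centrality of agent $i$ when the whole endowment belongs to agent $a$.

### 2.1. The Cascade

A profile of actions $\sigma:A\to A\cup C$ is *admissible* if every chain $i,\sigma(i),\sigma(\sigma(i)),\dots$ reaches $C$. The choice reached from $i$ is denoted $X_i$, and by convention $X_j=j$ for $j\in C$. The vector $X\in C^A$ is the *outcome*.

The *cascade* is the rejection sampler of Chen (2014, §3.4). Actions are drawn independently and inadmissible profiles are discarded, so an admissible $\sigma$ has probability

$$\frac1Z\prod_{i\in A}p_{i\sigma(i)}.$$

The normalizing constant $Z$ is positive, since each agent may take the first step of a shortest route to $C$. The *followers* of $i$ are the agents whose chains pass through $i$, including $i$ itself.

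Suppose that, after the cascade, agent $i$ *reconsiders*. She draws an independent action $\alpha\sim p_{i\cdot}$ and switches to it, unless $\alpha$ is one of her followers. Denote the resulting profile and outcome by $\tilde\sigma$ and $\tilde X$.

**Lemma 1 (Reconsideration).** *The pairs $(\sigma,\tilde\sigma)$ and $(\tilde\sigma,\sigma)$ have the same distribution. On the followers of $i$, $X$ equals $X_i$ and $\tilde X$ equals $X_\alpha$. Elsewhere the two outcomes agree.*

*Proof.* If $\alpha$ is not a follower, its chain avoids $i$, so the switch gives an admissible profile with the stated outcome. If $\alpha$ is a follower, the switch would create a cycle. In that case nothing changes and $X_\alpha=X_i$. For distinct admissible profiles $\sigma,\tau$ that differ only at $i$, the probability of the pair $(\sigma,\tau)$ is

$$Z^{-1}p_{i\sigma(i)}\,p_{i\tau(i)}\prod_{k\ne i}p_{k\sigma(k)},$$

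which is symmetric in $\sigma$ and $\tau$. ∎

In particular, $X_i$ and $X_\alpha$ have the same distribution. This is equation (1), so $\mathbb P(X_i=j)=\pi_{ij}$.

### 2.2. Quantifying Herding

Given $x\in C^A$ and disjoint sets $S,T\subseteq A$, let $x[j,l]$ be $x$ with its entries in $S$ set to $j$ and its entries in $T$ set to $l$.

**Definition 1 (Conformity).** A function $\Phi:C^A\to\mathbb R$ is a *conformity function* if, for all such $x,S,T$ and all $j,l\in C$,

$$\Phi(x[j,j])+\Phi(x[l,l])\ \ge\ \Phi(x[j,l])+\Phi(x[l,j]).\tag{2}$$

Write $X'\preceq X$ if $\mathbb E\Phi(X')\le\mathbb E\Phi(X)$ for every conformity function.

In words, $\Phi$ is larger on average when two groups share a coin toss than when they toss separately. For an endowment $w\ge0$, let $D^w(x)$ be the vector of *realized choice shares*, with entries $D^w_j(x)=\sum_{i:x_i=j}w_i$.

**Lemma 2 (Examples of Conformity Functions).** *The following satisfy (2):*

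*(a) any convex function of $D^w(x)$, where $w\ge0$;*

*(b) any non-increasing function of the number of distinct choices made in a fixed group $B\subseteq A$.*

Thus $X'\preceq X$ implies that $D^w(X')$ is smaller than $D^w(X)$ in the convex order, for every endowment.

## 3. Herding in Communities

The effect of one agent on the joint outcome is computed first. The comparison of networks then follows by changing one agent at a time.

### 3.1. The Contribution of a Single Agent

Fix an agent $a$ and a function $\Phi$. Form an *auxiliary network* in which $a$ selects a new choice $*$ with probability one and all other agents are unchanged. Let $Y$ be the outcome of its cascade. For $j\in C$, let $Y^j$ be $Y$ with every $*$ replaced by $j$. Then $Y^j$ is the outcome when $a$ is a *brand ambassador* for $j$, in the sense of Chen (2014, §4.1).

Now let agent $i$ reconsider in the auxiliary network, producing $\tilde Y$. If $j=Y_i$ and $l=\tilde Y_i$ both belong to $C$, set

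$$\Delta_i=\Phi(Y^j)+\Phi(\tilde Y^l)-\Phi(Y^l)-\Phi(\tilde Y^j).\tag{3}$$

Otherwise set $\Delta_i=0$. Define $\kappa_{ai}=\frac12\mathbb E\Delta_i$, and note that $\kappa_{aa}=0$.

**Theorem 1 (Ambassadors and Centrality).** *For every $\Phi:C^A\to\mathbb R$ and every $a\in A$,*

$$\mathbb E\Phi(X)=\sum_{j\in C}\pi_{aj}\,\mathbb E\Phi(Y^j)+\sum_{i\ne a}\theta_{ai}\,\kappa_{ai}.\tag{4}$$

*The numbers $\mathbb E\Phi(Y^j)$ and $\kappa_{ai}$ do not depend on the action probabilities of $a$. If $\Phi$ is a conformity function, then every $\kappa_{ai}$ is non-negative.*

The first sum is what would be obtained if $a$ ignored the network and drew her choice from $\pi_{a\cdot}$. The second sum measures the effect of her listening to others. Each agent $i$ contributes in proportion to $a$'s reliance on her, through an interaction between the followers of $a$ and those of $i$. The following is immediate.

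**Corollary 1 (Changing One Agent).** *Suppose two networks differ only in the action probabilities of agent $a$. If $\pi'_{aj}=\pi_{aj}$ for all $j$, and $\theta'_{ai}\le\theta_{ai}$ for all $i\ne a$, then $X'\preceq X$.*

### 3.2. Comparing Networks

**Theorem 2 (More Adoption, More Herding).** *Fix $A$ and $C$.*

*(a) If two networks have the same choice probabilities and $P'\le P$ entry-wise, then their cascades satisfy $X'\preceq X$.*

*(b) Conversely, if $\mathbb E\Phi(X')\le\mathbb E\Phi(X)$ for all such pairs of networks, then $\Phi$ is a conformity function.*

*Proof.* (a) Replace the agents' action probabilities by their primed versions, one agent at a time. Each intermediate adoption matrix is at most $P$, so its powers tend to zero and Assumption 1 holds. The common choice probabilities satisfy each agent's equation (1) in both its primed and unprimed forms. They are therefore the choice probabilities of every intermediate network. Each replacement weakly lowers the adoption matrix, and hence all centralities. Corollary 1 applies at every step.

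(b) If $S$ or $T$ is empty, or $j=l$, then (2) is an equality. Otherwise pick leaders $s\in S$ and $t\in T$. Let the other members of each set adopt its leader's choice, and let each $i\notin S\cup T$ select $x_i$. Let $s$ select $j$ or $l$ with equal probability. In the unprimed network $t$ adopts the choice of $s$. In the primed network $t$ selects $j$ or $l$ with equal probability. This pair meets the hypotheses of (a), and $4(\mathbb E\Phi(X)-\mathbb E\Phi(X'))$ is the left side of (2) minus the right side. ∎

Every matrix $0\le P'\le P$ can occur in (a). One takes $q'_{ij}=q_{ij}+\sum_{k\in A}(p_{ik}-p'_{ik})\pi_{kj}$.

**Example 1 (Three Agents).** Take the network in Example 2 of Chen (2014):

$$P=\begin{bmatrix}0&1/8&1/8\\1/2&0&1/4\\1/2&1/4&0\end{bmatrix},\qquad q^{(j)}=\begin{bmatrix}1/2\\0\\0\end{bmatrix},\qquad q^{(l)}=\begin{bmatrix}1/4\\1/4\\1/4\end{bmatrix}.$$

The table gives the distribution of the number $N$ of agents choosing $j$. The choice probabilities for $j$ are kept at $(0.6,0.4,0.4)$ throughout.

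| Network | $N=0$ | $N=1$ | $N=2$ | $N=3$ | Variance |
|---|---|---|---|---|---|
| Original | 10/25 | 3/25 | 4/25 | 8/25 | 126/75 |
| Agent 3 never adopts | 21/75 | 19/75 | 19/75 | 16/75 | 92/75 |
| Nobody adopts | 18/125 | 51/125 | 44/125 | 12/125 | 54/75 |

For $\Phi=N^2$ and $a=3$, one finds $(\theta_{31},\theta_{32})=(4/5,2/5)$ and $(\kappa_{31},\kappa_{32})=(1/2,2/15)$. The second sum in (4) is $34/75$, which is the difference between the first two variances. □

**Example 2 (Centrality Alone Does Not Suffice).** Corollary 1 fails if several agents change at once. Consider four agents whose direct selections are fair coin tosses. Let the non-zero adoption probabilities be

$$p_{13}=p_{23}=\tfrac12,\quad p_{34}=1\qquad\text{and}\qquad p'_{13}=p'_{23}=p'_{14}=p'_{24}=\tfrac12.$$

The choice probabilities agree, and $(I-P')^{-1}\le(I-P)^{-1}$. Yet agents 1 and 2 agree with probability $5/8$ under $P$ and $3/4$ under $P'$. □

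### 3.3. Bypassing an Adviser

Corollary 1 also covers changes that create new links. Instead of adopting the choice of $k$, agent $a$ may imitate $k$'s way of deciding by drawing her own action from $p_{k\cdot}$.

**Proposition 1 (Bypassing).** *Let $a\ne k$ be agents and let $0\le\epsilon\le p_{ak}$. Replace $p_{a\cdot}$ by $p_{a\cdot}-\epsilon e_k^T+\epsilon p_{k\cdot}$. Then the choice probabilities are unchanged and $X'\preceq X$.*

*Proof.* Put $M=I+\epsilon e_ae_k^T$. Then $I-P'=M(I-P)$, which is invertible, and $q'^{(j)}=Mq^{(j)}$. Hence $\pi'=\pi$ and

$$(I-P')^{-1}=(I-P)^{-1}(I-\epsilon e_ae_k^T)\le(I-P)^{-1}.$$

Corollary 1 applies. ∎

## 4. Selected Applications of the Comparison

### 4.1. Decisiveness and the Size of Herds

An agent is *decisive* in a profile if her action lies in $C$. Her followers form a *herd*, and the herds partition $A$.

**Theorem 3 (Decisiveness Reduces Herding).** *Consider two networks on $A$ with $P'\le P$ and arbitrary choice probabilities.*

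*(a) For every $B\subseteq A$, the number of herds meeting $B$ is stochastically at least as large under $P'$ as under $P$.*

*(b) Fix $w\ge0$ and $r\ge1$, and let $L$ be the total endowment of the $r$ herds with the largest endowments (of all herds, if there are fewer). For every non-decreasing convex $\psi$, the value $\mathbb E\psi(L)$ is no larger under $P'$ than under $P$.*

*Proof.* After summing over the choices of decisive agents, a pattern of adoptions has weight

$$\prod_{i\text{ adopting}}p_{i\sigma(i)}\prod_{i\text{ decisive}}\bar q_i.$$

So the distribution of the herds depends only on the adoption matrix. One may therefore take $|C|=m\ge r$, with $q_{ij}=\bar q_i/m$ and $q'_{ij}=\bar q'_i/m$. All choice probabilities in both networks then equal $1/m$, and Theorem 2 gives $X'\preceq X$.

Given the herds, their choices are independent and uniform. They are thus distinct except with probability at most $|A|^2/m$. When they are distinct, the number of herds meeting $B$ is the number of distinct choices in $B$. Likewise, $L$ is then the sum of the $r$ largest entries of $D^w$, so $\psi(L)$ is a convex function of $D^w$. These statistics are bounded uniformly in $m$. Apply Lemma 2 and let $m\to\infty$. ∎

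**Corollary 2 (Spanning Forests of Directed Graphs).** *On a finite directed graph with edge weights $\omega_{ik}\ge0$, sample a spanning forest, with edges directed towards the roots, with probability proportional to*

$$\lambda^{\text{number of trees}}\prod_{(i,k)\text{ in the forest}}\omega_{ik}.$$

*The probability that two given vertices lie in different trees is non-decreasing in $\lambda>0$.*

*Proof.* The trees are distributed as the herds for $p_{ik}=\omega_{ik}/(\lambda+\sum_h\omega_{ih})$, which is non-increasing in $\lambda$. Apply Theorem 3(a) with $|B|=2$. ∎

**Example 3 (Two Agents).** With two agents and no self-adoption, the probability of separate herds is $(1-p_{12})(1-p_{21})/(1-p_{12}p_{21})$. Raising $p_{12}$ lowers the numerator. Through rejection it also lowers the denominator, but never by enough to raise the ratio. □

**Example 4 (Convexity Cannot Be Dropped).** Let three agents have endowment $w=(1,1,2)$, with $p_{12}=1$, $p_{23}=p_{31}=1/2$ and no other adoption. There are three equally likely patterns, whose largest herds have endowments $2,4,4$.

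Now make agent 1 fully decisive. There are four equally likely patterns, with largest herds $2,3,3,4$. The mean falls from $10/3$ to $3$. However, the probability that some herd holds a strict majority *rises* from $2/3$ to $3/4$. In particular, no coupling of these two networks has herds that only split. □

### 4.2. Bounds That Do Not Depend on the Timing of Decisions

The cascade is only one way to arrive at equation (1). Agents might instead revise their choices repeatedly, at their own pace and using outdated information.

Let $V(t)\in C^A$ be the choices held at time $t$. At each time $t\ge1$, every agent $i$ in a set $R_t$ draws a fresh independent action from $p_{i\cdot}$. If she draws $j\in C$, then $V_i(t)=j$. If she draws $k\in A$, then $V_i(t)=V_k(s_{ik}(t))$, where $0\le s_{ik}(t)<t$. All other agents keep their choices. The initial vector $V(0)$ is arbitrary and independent of the draws.

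**Assumption 2 (Total Asynchronism).** The sets $R_t$ and times $s_{ik}(t)$ are fixed in advance. Every agent revises infinitely often, and $s_{ik}(t)\to\infty$ for all $i,k$.

This is the standard condition of Bertsekas and Tsitsiklis (1989). Let $X^\perp$ have independent coordinates with distributions $\pi_{i\cdot}$.

**Theorem 4 (The Cascade as a Worst Case).** *Under Assumptions 1 and 2, every conformity function satisfies*

$$\mathbb E\Phi(X^\perp)\le\liminf_{t\to\infty}\mathbb E\Phi(V(t))\le\limsup_{t\to\infty}\mathbb E\Phi(V(t))\le\mathbb E\Phi(X).$$

*If the adoption links contain no cycle, some schedule attains the upper bound.*

By conditioning and Fatou's lemma, the bounds extend to random schedules that are independent of the draws and satisfy the last two requirements of Assumption 2 almost surely.

**Example 5 (Stocking a Product).** A firm stocks $y$ units of choice $j$ at unit cost $c$ and sells at price $b\ge0$. Its profit $b\min(y,D^w_j)-cy$ is concave in $D^w$. By Theorem 4, expected profit under the cascade is a lower bound on long-run expected profit under every schedule satisfying Assumption 2. By Theorem 2, the bound remains valid if the firm uses a network with the correct choice probabilities but overstated adoption probabilities. □

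**Example 6 (The Fully Connected Network).** The upper bound can be strict. Let $d\ge2$ of $n>d$ agents always select distinct fixed choices. Let each remaining agent adopt from one of the other $n-1$ agents, chosen uniformly.

Suppose one uniformly chosen adopting agent revises in each period, without delay. With $n_j$ agents holding choice $j$, a move from $j$ to $l$ has probability proportional to $(n_j-1)n_l$, as does the reverse move. The long-run counts are therefore uniform over positive integer vectors with sum $n$. This is the Pólya urn distribution (compare Kirman 1993). Its expected largest share tends to the classical value $\frac1d\sum_{k=1}^d\frac1k$ as $n\to\infty$.

The supplement to Chen (2014) attributes this limit to the cascade. Under rejection sampling, however, the profile is a uniform forest with $d$ given roots, and the limit is $1$. This is known (see Pavlov 2000), and may be seen as follows. By Cayley's formula, there are $dn^{n-d-1}$ such forests. A specified chain containing $m$ adopting agents thus has probability $(m+d)/(dn^m)$. At most $dn^{m-1}$ such chains start at a given adopting agent, so her chain has $m$ adopting agents with probability at most $(m+d)/n$. Hence $m\to\infty$ in probability. Given her chain, symmetry shows that each remaining adopting agent lies outside her herd with probability $(d-1)/(m+d)$, which tends to zero. □

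## 5. Concluding Remarks

Networks that share their choice probabilities can carry very different risks. It was shown that, under the cascade, these risks are ordered whenever the adoption probabilities are. The order holds on directed networks with cycles, where herds need not grow sample by sample. The cascade also bounds the risk of repeated revision, so a conservative assessment requires no knowledge of the schedule beyond Assumption 2.

One extension is not proved here. The proof of Theorem 4 replaces each agent by several copies that decide separately, and shows that this reduces herding. Those copies form no cycles among themselves. Whether the conclusion survives when they do, as in a covering of one graph by another, is left open.

## Appendix. Proofs

**Proof of Lemma 2.** (a) Let $s=\sum_{i\in S}w_i$ and $t=\sum_{i\in T}w_i$. If $s+t=0$, the four share vectors in (2) coincide. Otherwise,

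$$D^w(x[j,l])=\frac{s}{s+t}D^w(x[j,j])+\frac{t}{s+t}D^w(x[l,l]),$$

and $D^w(x[l,j])$ is the same combination with the weights exchanged. Apply convexity to both and add.

(b) If $S$ or $T$ misses $B$, then (2) is an equality. Otherwise $x[j,l]$ and $x[l,j]$ display the same set of choices on $B$. That set contains the sets displayed by $x[j,j]$ and by $x[l,l]$, which gives (2). ∎

**Proof of Theorem 1.** The auxiliary network satisfies Assumption 1 and does not involve the action probabilities of $a$. Hence neither $\mathbb E\Phi(Y^j)$ nor $\kappa_{ai}$ depends on them.

To find the sign of $\kappa_{ai}$, suppose $j=Y_i$ and $l=\tilde Y_i$ lie in $C$. Let $S=\{k\in A:Y_k=*\}$ and let $T$ be the set of followers of $i$. These sets are disjoint, because $Y$ equals $j$ on $T$. By Lemma 1, the vectors $Y^j,\tilde Y^l,Y^l,\tilde Y^j$ agree outside $S\cup T$. On $(S,T)$ they take the values $(j,j),(l,l),(l,j),(j,l)$ respectively. So (2) gives $\Delta_i\ge0$.

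It remains to prove (4). Put $\mu=\mathbb E\Phi(X)$. For $y\in(C\cup\{*\})^A$, define

$$g(y,j)=\Phi(y^j)-\mu\quad(j\in C),\qquad g(y,*)=0.$$

For each action $k\in A\cup C$, let $u(k)=\mathbb E\,g(Y,Y_k)$. Then $u(a)=0$, and $u(j)=\mathbb E\Phi(Y^j)-\mu$ for $j\in C$. It will be shown that

$$u(i)-\sum_{k\in A\cup C}p_{ik}\,u(k)=\kappa_{ai}\qquad\text{for all }i\in A.\tag{5}$$

First take $i=a$. An admissible profile of the original network corresponds bijectively to an admissible auxiliary profile (in which only $a$ selects $*$) together with an action $k$ for $a$ such that $Y_k\ne*$. Its weight is $p_{ak}$ times the auxiliary weight, and its outcome is $Y^j$ with $j=Y_k$. If $Z_*$ is the auxiliary normalizing constant, it follows that

$$Z_*\sum_{k\in A\cup C}p_{ak}\,u(k)=Z\,\mathbb E[\Phi(X)-\mu]=0.$$

Since $u(a)=\kappa_{aa}=0$, this is (5).

Next take $i\ne a$, and let $i$ reconsider in the auxiliary network with fresh action $\alpha$. By Lemma 1, $Y_\alpha=\tilde Y_i$. As $\alpha$ is independent of $Y$, the left side of (5) equals $\mathbb E[g(Y,Y_i)-g(Y,\tilde Y_i)]$. The pair $(Y,\tilde Y)$ is exchangeable, so this equals

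$$\tfrac12\,\mathbb E\big[g(Y,Y_i)-g(Y,\tilde Y_i)+g(\tilde Y,\tilde Y_i)-g(\tilde Y,Y_i)\big].$$

There are three cases for the expression in brackets.

- If $Y_i$ and $\tilde Y_i$ both lie in $C$, it is the expression (3).
- If both equal $*$, every term vanishes.
- If one equals $j\in C$ and the other equals $*$, it is $\pm(\Phi(Y^j)-\Phi(\tilde Y^j))$. Here $Y$ and $\tilde Y$ differ only on the followers of $i$, where one equals $j$ and the other $*$. Thus $Y^j=\tilde Y^j$, and the expression vanishes.

In every case the expression equals $\Delta_i$, which proves (5).

Regarding $u$ and $\kappa_{a\cdot}$ as vectors indexed by $A$, equation (5) reads

$$(I-P)u=\kappa_{a\cdot}+\sum_{j\in C}u(j)\,q^{(j)}.$$

Multiplying by $e_a^T(I-P)^{-1}$ gives

$$0=u(a)=\sum_{i\in A}\theta_{ai}\kappa_{ai}+\sum_{j\in C}\pi_{aj}\big(\mathbb E\Phi(Y^j)-\mu\big).$$

Since $\sum_j\pi_{aj}=1$, this is (4). ∎

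**Proof of Theorem 4.** It is first shown that $V(0)$ is forgotten. Each bound is then proved for a convenient $V(0)$.

*Forgetting.* Trace $V_i(t)$ backwards by going to $i$'s last revision, following the action drawn there, and repeating. The revisions encountered occur at strictly decreasing times, so each supplies a fresh draw. Until it reaches a choice or an initial value, the trace therefore moves among agents according to $P$.

Put $t_0=0$. Given $t_m$, Assumption 2 provides a time $t_{m+1}$ with the following property: for all $t\ge t_{m+1}$, every agent $i$ has a last revision $r\le t$, and $s_{ik}(r)\ge t_m$ for all $k$. By induction, a trace started at a time $t\ge t_m$ can reach an initial value only after at least $m$ adoptions. This has probability at most $e_i^TP^me$, which tends to zero. So two processes with the same draws and different initial vectors coincide at time $t$ with probability tending to one.

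*Unrolling.* Fix $t$, and let $\mathcal R=\{(i,r):1\le r\le t,\ i\in R_r\}$ be the set of revisions. Let $\langle k,s\rangle$ be the last revision of $k$ at or before time $s$, or $k$ itself if there is none. Form a network with agents $A\cup\mathcal R$, in which $(i,r)$ selects $j$ with probability $q_{ij}$ and adopts from $\langle k,s_{ik}(r)\rangle$ with probability $p_{ik}$. The agents of $A$, specified below, never adopt from $\mathcal R$.

No cycle passes through $\mathcal R$. In the cascade of this network, the actions of the agents in $\mathcal R$ are therefore independent of each other and of the actions in $A$. So the outcome at the agents $\langle i,t\rangle$, $i\in A$, is distributed as $V(t)$, with $V(0)$ being the outcome on $A$. These agents are distinct, and $\Phi$ evaluated at their coordinates is a conformity function of the larger outcome.

*Lower bound.* Let each $i\in A$ select directly according to $\pi_{i\cdot}$. By (1) and induction on $r$, agent $(i,r)$ has choice probabilities $\pi_{i\cdot}$. Theorem 2, with the zero matrix as $P'$, gives $\mathbb E\Phi(X^\perp)\le\mathbb E\Phi(V(t))$.

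*Upper bound.* Let the agents of $A$ keep their original action probabilities, so that $V(0)$ is distributed as $X$. Begin with the network in which each $(i,r)$ adopts from $i$ with probability one. There the expectation of $\Phi$ is $\mathbb E\Phi(X)$. Treat the revisions $(i,r)$ in order of decreasing $r$, in two steps.

1. Apply Proposition 1 with $a=(i,r)$, $k=i$ and $\epsilon=1$. Agent $(i,r)$ now has action probabilities $p_{i\cdot}$, and the expectation of $\Phi$ has not increased.
2. For each $k\in A$, redirect her adoption from $k$ to $\langle k,s_{ik}(r)\rangle$. Since $s_{ik}(r)<r$, that agent is either $k$ or an untreated revision that adopts from $k$ with certainty. The distribution of the outcome is unchanged.

The final network is the unrolled one. Hence $\mathbb E\Phi(V(t))\le\mathbb E\Phi(X)$.

*Attainment.* If the adoption links contain no cycle, order the agents so that each comes after all those from whom she may adopt. Let them revise one at a time in this order, repeatedly, with $s_{ik}(t)=t-1$. The cascade rejects no samples in this case, so after each full pass $V(t)$ is distributed as $X$. ∎
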